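\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algcompatible}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Multi-Team Road Traffic Games: A P-Matrix Criterion for
Mean-Field Convergence and an Exponentially Accurate Harmonic Tax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-horizon routing game of Pedram and Tanaka, where teams
of selfish drivers pay a tax that combines logarithms of team populations
through a weight matrix $A$. A mean-field policy is given by one backward
recursion. We determine when this policy describes every equilibrium of the
finite game, after making the tax finite on empty links and restricting the
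recursion to the teams that can reach each node. All open-loop Nash equilibria
and all subgame-perfect equilibria converge to it, in team-averaged routing and
in cost, for every network and all costs and origins, if and only if every
principal minor of $A$ is positive. We also show that, whenever the recursion is
well defined, replacing logarithms by harmonic numbers makes the gain from any
unilateral deviation exponentially small in the size of the smallest team. No
tax chosen without knowledge of the travel costs gives this policy a
faster-than-exponential accuracy in the worst case.
\end{abstract}

\section{Introduction}

Urban roads are shared by groups of drivers with different origins,
destinations and travel costs. A Traffic System Operator (TSO) who charges tolls
on such a network must predict how these groups will respond. Mean-field games
make the prediction tractable by replacing the drivers with a continuum. The
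prediction is useful if it is accurate for a finite population and if the
drivers have no other, very different, equilibrium to settle into.

Tanaka, Nekouei and Johansson \cite{TNJ} introduced a log-population tax that
reduces the mean-field routing game to a linearly solvable Markov decision
process \cite{Todorov}. Pedram and Tanaka \cite{PT} extended the construction to
several teams coupled by a weight matrix $A$. Their main results state that, for
invertible $A$, a backward recursion yields an $\epsilon$-Nash equilibrium with
$\epsilon\to0$. They give no rate and do not study the exact equilibria of the
finite game. For a single team, uniqueness and convergence of the symmetric
equilibria were raised as questions in \cite[footnote 4]{TNPJ}.

Convergence of exact equilibria has been established for congestion games with
continuous costs \cite{CSSS}, for finite-state games with continuous costs and
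local strategies \cite{DGG}, and for smooth monotone differential games
\cite{CDLL}. It can fail when players observe one another \cite{DGG}, and
heterogeneous routing games can have several equilibria \cite{CC}. These
convergence theorems do not cover the multi-team tax. That tax is unbounded near
an empty link, so a vanishing fraction of one team can have a large effect on
another team's costs. It is also not monotone unless $A$ is diagonal.

In this paper, we identify exactly the matrices $A$ for which the linearly
solvable policy predicts all equilibria, and we quantify its accuracy. Let $N$
be the size of the smallest team.
\begin{itemize}
\item If $A$ is a P-matrix (all principal minors are positive), then the
team-averaged routing and the costs of all equilibria converge to those of the
policy. This covers asymmetric open-loop Nash equilibria and history-dependent
subgame-perfect equilibria, with arbitrary ratios of team sizes. For every other
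real matrix, convergence to a single policy fails in a one-stage game with a
choice between two links (Theorem~\ref{thm:main}).
\item Suppose only that the principal submatrices used by the recursion are
invertible. If the tax uses harmonic numbers in place of logarithms, the policy
is an $\epsilon$-Nash equilibrium with $\epsilon$ exponentially small in $N$,
even against fully informed deviations. For large $N$, an exact open-loop
equilibrium lies exponentially close to it (Theorem~\ref{thm:approx}).
\item No tax that is independent of the travel costs gives the policy a
faster-than-exponential worst-case accuracy (Theorem~\ref{thm:lower}).
\end{itemize}
These results require two corrections to \cite{PT}. The tax must be made finite
when another team leaves a link empty, and the recursion must omit teams that
cannot reach a node. Without the second correction, the approximation statement
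of \cite{PT} fails for teams with different origins (Section~\ref{sec:num}).

Several of our tools are borrowed. The sign characterization of P-matrices is
due to Fiedler and Pt\'ak \cite{FP}, and its quantitative use follows Mathias and
Pang \cite{MP}. P-matrix conditions are a familiar route to uniqueness in static
games \cite{PO}, and degree arguments are standard for variational inequalities
\cite{FaP}. The exponentially small bias of harmonic numbers as estimators of a
logarithm is known in entropy estimation \cite{Grass,Mesner}, as is the link
between bias and polynomial approximation \cite{Paninski}. The main new step is a
lower bound on the traffic of every link that holds in every equilibrium and for
all team sizes.

Section~\ref{sec:prob} describes the game and Section~\ref{sec:main} presents the
results. Section~\ref{sec:num} gives three examples, and Section~\ref{sec:conc}
concludes. The longer proofs are in the Appendix.

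\section{Problem Formulation}
\label{sec:prob}

Drivers move on a finite directed graph with node set $\mathcal V$ and $E$
links. Each node $i$ has a nonempty set $\mathcal V(i)$ of successors. There are
$L$ teams, team $l$ has $N_l\ge1$ drivers, and $N=\min_lN_l$. Initial positions
are independent, with law $P_{l,0}$ in team $l$. At each time $t=0,\dots,T-1$,
a driver at $i$ chooses some $j\in\mathcal V(i)$ and moves there.

Let $S_t^i$ be the set of teams $l$ for which a walk of length $t$ leads from the
support of $P_{l,0}$ to $i$. If $l\in S_t^i$, we call $i$ and its outgoing links
\emph{reachable} for team $l$ at time $t$. Policies and values are defined only
at reachable nodes.

\subsection{Routing policy}

We use two information structures. In the \emph{open-loop game}, which is the
setting of \cite{PT}, driver $n$ commits to probabilities $Q^{ij}_{n,t}$ of
choosing $j$ when she is at $i$ at time $t$. In the \emph{closed-loop game}, her
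probabilities may depend on the current and past positions of all drivers. In
both games, drivers randomize independently.

If team $l$ follows a common open-loop policy $Q_l$, the node probabilities and
link flows of each of its drivers satisfy
\begin{equation}
\label{eq:flow}
p^{ij}_{l,t}=P^i_{l,t}Q^{ij}_{l,t},\qquad
P^j_{l,t+1}=\sum_i p^{ij}_{l,t}.
\end{equation}

\subsection{Cost functions and incentives}

\subsubsection{Travel cost}
A driver of team $l$ pays $C^{ij}_{l,t}\in\mathbb R$ for using link $(i,j)$ at
time $t$.

\subsubsection{Congestion cost}
The TSO fixes a reference policy $R^{ij}_t>0$ and a real $L\times L$ matrix
$A=(a_{lm})$. For a given driver and time, let $k^i_m$ and $k^{ij}_m$ count the
\emph{other} drivers of team $m$ at node $i$ and on link $(i,j)$. If she belongs
to team $l$ and uses $(i,j)$, her tax is
\begin{equation}
\label{eq:tax}
\pi^{ij}_{l,t}=\sum_{m=1}^L a_{lm}
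\big(h(k^{ij}_m)-h(k^i_m)-\log R^{ij}_t\big).
\end{equation}
We study two choices of $h$, both with $h(0)=0$:
\begin{align*}
h(k)&=\log(1+k) &&\text{(logarithmic tax)},\\
h(k)&=1+\tfrac12+\dots+\tfrac1k &&\text{(harmonic tax)}.
\end{align*}

The logarithmic tax agrees with \cite{PT} in the term $m=l$, and in the terms of
teams absent from the node. For the remaining terms, \cite{PT} uses $\log k$ in
place of $\log(1+k)$. With $a_{lm}\ne0$, such a term is infinite when team $m$ is
present at $i$ but sends nobody to $j$. This event has positive probability under
a randomized policy, so some modification is needed for expected costs to be
finite.

Put $c^{ij}_{l,t}=C^{ij}_{l,t}-(\sum_m a_{lm})\log R^{ij}_t$. The counts of teams
outside $S^i_t$ vanish, so the stage cost is
\begin{equation}
\label{eq:stage}
c^{ij}_{l,t}+\sum_{m\in S_t^i}a_{lm}\big(h(k^{ij}_m)-h(k^i_m)\big).
\end{equation}
Driver $n$ minimizes the expected sum $J_n$ of her stage costs.

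\begin{definition}
An \emph{equilibrium} is a Nash equilibrium of the open-loop game or a
subgame-perfect equilibrium of the closed-loop game. It is
\emph{team-symmetric} if drivers of the same team at the same node always use
the same probabilities. A profile is an \emph{$\epsilon$-Nash equilibrium} if no
driver can lower her cost by more than $\epsilon$ by deviating alone.
\end{definition}

Equilibria of both kinds exist, by Nash's theorem \cite{Nash} and backward
induction.

An \emph{instance} consists of the graph, $T$, $C$, $R$ and the initial laws. The
letter $K$ and the constants in $O(\cdot)$ depend only on the instance, $A$ and
$h$, and never on the team sizes or the equilibrium. A quantity is
$O(\delta_N)$ if its absolute value is at most
\[
K/N\ \ \text{(logarithmic tax)},\qquad
Ke^{-N/K}\ \ \text{(harmonic tax)}.
\]
All norms are maximum norms, $\alpha=\max_l\sum_m|a_{lm}|$, and $A_S$ is the
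principal submatrix of $A$ indexed by $S$.

\section{Main Results}
\label{sec:main}

We first estimate the expected tax and solve the limiting equations. We then
show that their solution is nearly an equilibrium, and decide when all
equilibria are near it.

\subsection{Large population limit}

Let $B_{\nu,p}$ be a binomial variable with $\nu$ trials and success probability
$p$. Define $\varphi(0)=0$ and $\varphi(k)=k(h(k)-h(k-1))$ for $k\ge1$, and put
\begin{align*}
\psi_\nu(p)&=\E\varphi(B_{\nu,p}),\\
\rho_\nu(p)&=\E h(B_{\nu,p})-h(\nu)-\log p .
\end{align*}
Let $r_N(p)=1/(Np)$ for the logarithmic tax and $r_N(p)=e^{-Np}/(Np)$ for the
harmonic tax.

\begin{lemma}
\label{lem:bin}
For $\nu\ge0$ and $0<p\le1$,
\begin{equation}
\label{eq:rho}
0\le\rho_\nu(p)=\int_p^1\frac{1-\psi_\nu(s)}{s}\,ds\le r_{\nu+1}(p).
\end{equation}
For the harmonic tax, $1-\psi_\nu(s)=(1-s)^\nu$. For the logarithmic tax,
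\begin{equation}
\label{eq:psi}
\frac{1-(1-s)^{\nu+1}}{2(\nu+1)s}\le1-\psi_\nu(s)\le\frac1{(\nu+1)s}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The harmonic case is known; see \cite{Grass,Mesner}. To handle arbitrary
equilibria, we also need an estimate that allows unequal probabilities and nearly
empty links. Let $\gamma$ be zero for the logarithmic tax and Euler's constant
for the harmonic tax.

\begin{lemma}
\label{lem:pb}
Let $X$ be a finite sum of independent Bernoulli variables, and suppose
$\mu-1\le\E X\le\mu$. Then
\[
-\frac{10}{1+\mu}\le\E h(X)-\gamma-\log(1+\mu)\le0 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Auxiliary linear system}

Following \cite{TNJ,PT}, we seek a positive policy under which all routes cost
the same in the limit. That is, we seek $Q$ and $V$ with $V_{l,T}=0$ and
\begin{equation}
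\label{eq:equal}
c^{ij}_{l,t}+\sum_{m\in S^i_t}a_{lm}\log Q^{ij}_{m,t}+V^j_{l,t+1}=V^i_{l,t}
\end{equation}
for all $t<T$, $l\in S^i_t$ and $j\in\mathcal V(i)$. We call the instance
\emph{nondegenerate} if $A_S$ is invertible for every nonempty $S=S^i_t$, $t<T$.
If $A$ is a P-matrix, every instance is nondegenerate.

\begin{algorithm}
\caption{Backward recursion over the reachable teams}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $V^i_{l,T}=0$.
\FOR{$t=T-1,\dots,0$ and each $i$ with $S=S^i_t\ne\emptyset$}
\STATE $M^{j}=-A_S^{-1}(c^{ij}_{l,t}+V^j_{l,t+1})_{l\in S}$ for
$j\in\mathcal V(i)$
\STATE $Z_m=\sum_j\exp M^{j}_m$ and $Q^{ij*}_{m,t}=\exp(M^{j}_m)/Z_m$
\STATE $(V^i_{l,t})_{l\in S}=-A_S(\log Z_m)_{m\in S}$
\ENDFOR
\STATE \textbf{return} $Q^*$ and $V$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alg}
For a nondegenerate instance, Algorithm~\ref{alg} returns the unique solution of
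\eqref{eq:equal}. The map $c\mapsto Q^*$ is Lipschitz.
\end{lemma}
\begin{proof}
Suppose $V_{t+1}$ is known. Equation \eqref{eq:equal} at node $i$ reads
$\log Q^{ij}_t=M^j+A_S^{-1}V^i_t$. The conditions $\sum_jQ^{ij}_{m,t}=1$ hold
exactly when $A_S^{-1}V^i_t=-(\log Z_m)_{m\in S}$. Backward induction gives the
first claim. The algorithm composes finitely many linear, log-sum-exp and softmax
maps, each of which is Lipschitz.
\end{proof}

If every $S^i_t$ contains all teams, Algorithm~\ref{alg} is the algorithm of
\cite{PT} in different variables. We write $\bar V_l=\sum_iP^i_{l,0}V^i_{l,0}$,
and we let $p_*>0$ be the smallest flow \eqref{eq:flow} on a reachable link under
$Q^*$.

\subsection{Accuracy of the mean-field policy}

Suppose that each team $m$ follows a positive policy $Q_m$, and put
$\nu_{lm}=N_m-1_{\{m=l\}}$. For a driver of team $l$, the counts $k_m^{ij}$ and
$k_m^i$ are binomial with $\nu_{lm}$ trials. Her expected cost on link $(i,j)$ is
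therefore exactly
\begin{equation}
\label{eq:exact}
c^{ij}_{l,t}+b^{ij}_{l,t}(Q)+\sum_{m\in S^i_t}a_{lm}\log Q^{ij}_{m,t},
\end{equation}
where
\[
b^{ij}_{l,t}(Q)=\sum_{m\in S^i_t}a_{lm}
\big(\rho_{\nu_{lm}}(p^{ij}_{m,t})-\rho_{\nu_{lm}}(P^i_{m,t})\big).
\]
Let $\Gamma(Q)$ be the policy returned by Algorithm~\ref{alg} when $c$ is
replaced by $c+b(Q)$.

\begin{theorem}
\label{thm:approx}
Consider a nondegenerate instance and either tax.

(a) For all team sizes, $Q^*$ is an $\epsilon$-Nash equilibrium of both the
open-loop and the closed-loop game, with
\[
\epsilon=2\alpha TE\,r_N(p_*).
\]

(b) For $N\ge K$, the open-loop game has a team-symmetric Nash equilibrium
$\hat Q$ with $\|\hat Q-Q^*\|=O(\delta_N)$. The iteration
$Q\leftarrow\Gamma(Q)$ started at $Q^*$ converges to $\hat Q$ with contraction
factor $O(\delta_N)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

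Thus the harmonic tax gives $\epsilon=2\alpha TEe^{-Np_*}/(Np_*)$, using the same
counts and the same policy as the logarithmic tax.

\subsection{All equilibria with a finite number of drivers}

A \emph{situation} at time $t$ is the public information at that time. In the
closed-loop game it is a feasible history of positions. In the open-loop game
there is just one situation for each $t$. Given a profile and a situation, let
$\mu^i_m$ and $\mu^{ij}_m$ be the conditional expected numbers of team-$m$ drivers
at $i$ and on $(i,j)$.

\begin{definition}
The \emph{routing share} of team $m$ on link $(i,j)$ is
$q^{ij}_{m,t}=\mu^{ij}_m/\mu^i_m$, defined when $\mu^i_m>0$.
\end{definition}

For a team-symmetric open-loop profile, the shares are the common policy. In
general they average the drivers' choices, which may individually be
deterministic. The following theorem is our main result.

\begin{theorem}
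\label{thm:main}
For either tax and any real matrix $A$, the following are equivalent.
\begin{itemize}
\item[(i)] $A$ is a P-matrix.
\item[(ii)] In every instance, all team-symmetric open-loop equilibria converge
to one policy as $N\to\infty$.
\item[(iii)] In every instance, the team-symmetric open-loop equilibrium is
unique for all sufficiently large $N$.
\item[(iv)] Every instance is nondegenerate and has a constant $K$ with the
following property. For $N\ge K$ and every equilibrium, open-loop or
subgame-perfect, each driver $n$ of each team $l$ satisfies
\begin{equation}
\label{eq:costconv}
|J_n-\bar V_l|\le K/N .
\end{equation}
Moreover, with probability at least $1-Ke^{-N/K}$ (surely, in the open-loop
game), the shares on all reachable links are defined and satisfy
\begin{equation}
\label{eq:shareconv}
|q^{ij}_{m,t}-Q^{ij*}_{m,t}|\le K/N .
\end{equation}
\end{itemize}
If these conditions hold, the errors in \eqref{eq:costconv} and
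\eqref{eq:shareconv} are $O(\delta_N)$ for team-symmetric equilibria of either
kind.

If they fail, there is a one-stage instance, with a choice between two identical
links, that has two team-symmetric equilibria for all large equal team sizes. In
one, every team facing the choice splits evenly. In the other, one of these teams
uses a single link.
\end{theorem}
\begin{proof}
Appendix~\ref{app:suff} shows that (i) implies (iii), (iv) and the
$O(\delta_N)$ bounds. Clearly (iv) implies (ii). Appendix~\ref{app:nec}
constructs the two equilibria when (i) fails, which contradicts both (ii) and
(iii).
\end{proof}

The role of the P-matrix can be seen by comparing two links out of one node. Let
$z_m$ be the log-ratio of their expected team-$m$ populations. Up to a bounded
error, $(Az)_l$ is the difference between their costs for team $l$. A team cannot
put more drivers on a link that is much more expensive for it, so
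$z_l(Az)_l\le K\|z\|$ for every $l$. For a P-matrix, these inequalities force $z$
to be bounded. Hence no team with many drivers at a node abandons a link.

This does not rely on monotonicity in the sense of Lasry and Lions. On two links
with shares $q_l$ and $1-q_l$, monotonicity with team weights $\omega_l>0$ would
require $\sum_l\omega_lq_l(1-q_l)\xi_l(A\xi)_l\ge0$ for all $q$ and $\xi$. Letting
$q_m\to0$ for all $m\ne l$ gives $\xi_l(A\xi)_l\ge0$ for all $\xi$, so $A$ would
have to be diagonal.

\subsection{A limit on the accuracy of any tax}

Take one team with $A=(a)$, $a>0$, one stage, and a common origin with two links
and uniform $R$. Write the travel costs as $C^1=0$ and
$C^2=a\log\frac q{1-q}$, so that $Q^*=(q,1-q)$. By Theorem~\ref{thm:approx}, the
harmonic tax is exponentially accurate uniformly over
$q\in[\frac1{10},\frac9{10}]$. Another tax can at best improve the exponent.

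\begin{theorem}
\label{thm:lower}
In this game, replace \eqref{eq:tax} by any rule that assigns real charges to the
$N$ drivers as a function of their choices and does not depend on $q$. Then for
some $q\in[\frac1{10},\frac9{10}]$, a driver can gain at least
$\pi a\,2^{-N-1}/(10(N+1))$ by deviating from $Q^*$.
\end{theorem}
\begin{proof}
Fix a driver. When the others follow $Q^*$, her expected charge on link 1 minus
that on link 2 is a polynomial $u(q)$ of degree at most $N-1$. Her cost difference
is $e(q)=u(q)-a\log\frac q{1-q}$, and she gains at least $|e(q)|/10$ by always
taking the cheaper link.

Put $q=\frac12+\frac25\cos x$. Then
$q/(1-q)=|1+e^{\mathrm{i}x}/2|^2/|1-e^{\mathrm{i}x}/2|^2$, so
\[
\log\frac q{1-q}=4\sum_{k\ \mathrm{odd}}\frac{2^{-k}}k\cos kx .
\]
Choose the odd $k\in\{N,N+1\}$. Since $u(q)$ is a cosine polynomial of degree less
than $k$,
\[
\frac{2\pi a\,2^{-k}}k=\Big|\int_0^\pi e(q)\cos kx\,dx\Big|\le2\max_q|e(q)| .
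\]
The claim follows.
\end{proof}

\section{Numerical Illustration}
\label{sec:num}

The following examples have $T=1$ and uniform $R$. All figures come from closed
formulas.

\emph{Different origins.} Let $a_{11}=a_{22}=3$ and $a_{12}=a_{21}=2$, one of the
matrices used in \cite{PT}. Team 1 starts at a node with two links, whose travel
costs are $0$ and $1$ for team 1 and zero for team 2. Team 2 starts elsewhere. The
teams never meet, so the tax of \cite{PT} is finite and equals our logarithmic
tax. The algorithm of \cite{PT} inverts all of $A$ and gives team 1 the log-odds
$(A^{-1})_{11}=3/5$. In the limit, the first link is then more expensive by
$3\cdot\frac35-1=\frac45$. The gain from deviating tends to
$\frac45/(1+e^{-3/5})\approx0.52$, and not to zero. Algorithm~\ref{alg} gives the
correct log-odds $1/3$.

\emph{An invertible matrix that is not a P-matrix.} Let $a_{11}=a_{22}=2$ and
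$a_{12}=a_{21}=3$. Both teams have $N$ drivers and choose between the same two
links of zero travel cost. The instance is nondegenerate and $Q^*$ splits evenly.
Suppose instead that each team occupies its own link. Apart from a common
constant, a driver pays $-3h(N)$ if she stays and $-2h(N-1)$ if she switches. This
is a strict equilibrium, in which the TSO pays each driver a subsidy that grows
like $3\log N$.

\emph{The two taxes.} Take one team with $a=1$, $N=100$, and two links with
$Q^*=(\frac14,\frac34)$. By \eqref{eq:rho}, the gain from the best deviation is
\[
\frac14\int_{1/4}^{3/4}\frac{1-\psi_{99}(s)}s\,ds .
\]
By \eqref{eq:psi}, it exceeds $3\times10^{-3}$ under the logarithmic tax. Under the
harmonic tax it is at most $(3/4)^{100}/100<4\times10^{-15}$.

\section{Conclusion and Future Work}
\label{sec:conc}

Under the tax \eqref{eq:tax}, the linearly solvable policy is the limit of all
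equilibria in all instances exactly when $A$ is a P-matrix. The TSO can check this
condition without knowing the network or the travel costs. Harmonic numbers make
the policy exponentially accurate in every nondegenerate instance.

Our constants depend on the instance. The flow $p_*$ can be exponentially small in
$T$, and the proof of Theorem~\ref{thm:main} gives a population threshold that can
be doubly exponential in $T$. We have not determined the true threshold, or the
best exponent in Theorem~\ref{thm:lower}. It also remains open which matrices give
convergence on one prescribed network with prescribed origins.

\begin{thebibliography}{99}
\bibitem{TNJ} T. Tanaka, E. Nekouei, and K. H. Johansson, ``Linearly solvable
mean-field road traffic games,'' in \emph{Proc. 56th Allerton Conf.}, 2018,
pp. 283--289.
\bibitem{Todorov} E. Todorov, ``Linearly-solvable Markov decision problems,'' in
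\emph{Advances in Neural Information Processing Systems 19}, 2006.
\bibitem{PT} A. R. Pedram and T. Tanaka, ``Linearly-solvable mean-field
approximation for multi-team road traffic games,'' arXiv:1910.01087, 2019.
\bibitem{TNPJ} T. Tanaka, E. Nekouei, A. R. Pedram, and K. H. Johansson,
``Linearly solvable mean-field traffic routing games,'' \emph{IEEE Trans. Autom.
Control}, vol. 66, pp. 880--887, 2021; arXiv:1903.01449.
\bibitem{CSSS} R. Cominetti, M. Scarsini, M. Schr\"oder, and N. Stier-Moses,
``Approximation and convergence of large atomic congestion games,''
arXiv:2001.02797, 2020.
\bibitem{DGG} J. Doncel, N. Gast, and B. Gaujal, ``Discrete mean field games:
Existence of equilibria and convergence,'' arXiv:1909.01209, 2019.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions,
\emph{The Master Equation and the Convergence Problem in Mean Field Games}.
Princeton Univ. Press, 2019.
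\bibitem{CC} L. Cianfanelli and G. Como, ``On the stability of the logit dynamics
in population games,'' arXiv:2307.03507, 2023.
\bibitem{FP} M. Fiedler and V. Pt\'ak, ``On matrices with non-positive
off-diagonal elements and positive principal minors,'' \emph{Czechoslovak Math.
J.}, vol. 12, pp. 382--400, 1962.
\bibitem{MP} R. Mathias and J.-S. Pang, ``Error bounds for the linear
complementarity problem with a P-matrix,'' \emph{Linear Algebra Appl.}, vol. 132,
pp. 123--136, 1990.
\bibitem{PO} F. Parise and A. Ozdaglar, ``A variational inequality framework for
network games: Existence, uniqueness, convergence and sensitivity analysis,''
\emph{Games Econ. Behav.}, vol. 114, pp. 47--82, 2019.
\bibitem{FaP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{Grass} P. Grassberger, ``Entropy estimates from insufficient
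samplings,'' arXiv:physics/0307138, 2003.
\bibitem{Mesner} O. C. Mesner, ``The harmonic entropy estimator: Minimax
optimality and semiparametric efficiency for infinite alphabets,''
arXiv:2505.20153, 2025.
\bibitem{Paninski} L. Paninski, ``Estimation of entropy and mutual
information,'' \emph{Neural Comput.}, vol. 15, pp. 1191--1253, 2003.
\bibitem{Nash} J. Nash, ``Non-cooperative games,'' \emph{Ann. of Math.}, vol. 54,
pp. 286--295, 1951.
\end{thebibliography}

\appendix

\subsection{Proofs of Lemmas \ref{lem:bin} and \ref{lem:pb}}
\label{app:lem}

\emph{Lemma~\ref{lem:bin}.} Write $\Delta f(k)=f(k+1)-f(k)$. For $\nu\ge1$ and any
function $f$,
\begin{equation}
\label{eq:der}
\frac d{dp}\E f(B_{\nu,p})=\nu\,\E\Delta f(B_{\nu-1,p}).
\end{equation}
The identity $\nu\binom{\nu-1}k=(k+1)\binom\nu{k+1}$ gives
\begin{equation}
\label{eq:size}
\nu p\,\E\Delta h(B_{\nu-1,p})=\psi_\nu(p).
\end{equation}
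Hence $\rho_\nu'(p)=-(1-\psi_\nu(p))/p$, which also holds for $\nu=0$. Since
$\rho_\nu(1)=0$, the integral formula follows.

For the harmonic tax, $\varphi(k)=1_{\{k\ge1\}}$, so $1-\psi_\nu(s)=(1-s)^\nu$. The
integral is then at most $(1-p)^{\nu+1}/((\nu+1)p)\le r_{\nu+1}(p)$.

For the logarithmic tax, the inequalities
$\frac x{1+x}\le\log(1+x)\le\frac{x(2+x)}{2(1+x)}$ at $x=1/k$ give
\[
\frac1{2(k+1)}\le1-\varphi(k)\le\frac1{k+1},
\]
and this also holds at $k=0$. Now \eqref{eq:psi} follows from
\[
\E\frac1{1+B_{\nu,s}}=\frac{1-(1-s)^{\nu+1}}{(\nu+1)s}.
\]
Integrating \eqref{eq:psi} against $ds/s$ gives the bounds in \eqref{eq:rho}.

\emph{Lemma~\ref{lem:pb}.} Let $x=\E X$. Independence gives
$\E u^X\le e^{-x(1-u)}$ for $u\in[0,1]$. Hence
\[
\E\frac1{1+X}=\int_0^1\E u^X\,du\le\frac1{\max(1,x)}\le\frac2{1+x}.
\]
By Jensen's inequality, $\E\log(1+X)\le\log(1+x)$ and
\begin{align*}
\E\log(1+X)&\ge-\log\E\frac1{1+X}\ge\log\max(1,x)\\
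&\ge\log(1+x)-\frac2{1+x}.
\end{align*}
Next, $-\frac1{1+k}\le h(k)-\gamma-\log(1+k)\le0$. For the harmonic tax, this
follows by summing $0\le\frac1s-\log(1+\frac1s)\le\frac1s-\frac1{s+1}$ over the
integers $s>k$. Finally, $0\le\log(1+\mu)-\log(1+x)\le\frac1{1+x}$. The quantity in
the lemma thus lies in $[-5/(1+x),0]$, and $1+x\ge(1+\mu)/2$.

\subsection{Proof of Theorem \ref{thm:approx}}
\label{app:approx}

\emph{Part (a).} Let a driver $n$ of team $l$ use any closed-loop strategy while
the others follow $Q^*$. Condition on the history at time $t$ and on her choice
$(i,j)$. For $m\in S_t^i$, the count $k^{ij}_m$ is then binomial with parameters
$k^i_m$ and $Q^{ij*}_{m,t}$. By \eqref{eq:stage} and \eqref{eq:equal}, her
conditional expected stage cost is
\[
V^i_{l,t}-V^j_{l,t+1}+\sum_{m\in S^i_t}a_{lm}\,\rho_{k^i_m}(Q^{ij*}_{m,t}).
\]
The values telescope along her route. Since $\rho\ge0$, we may bound the remaining
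term by a sum over all links:
\[
|J_n-\bar V_l|\le\sum_t\sum_{(i,j)}\sum_{m\in S^i_t}|a_{lm}|\,
\E\rho_{k^i_m}(Q^{ij*}_{m,t}).
\]
The other drivers do not react to her. With $\nu=\nu_{lm}\ge N-1$, the counts
$k^i_m$ and $k^{ij}_m$ are therefore unconditionally binomial with $\nu$ trials and
probabilities $P^{i*}_{m,t}$ and $p^{ij*}_{m,t}$. Thus
\begin{align*}
\E\rho_{k^i_m}(Q^{ij*}_{m,t})
&=\E h(k^{ij}_m)-\E h(k^i_m)-\log Q^{ij*}_{m,t}\\
&=\rho_\nu(p^{ij*}_{m,t})-\rho_\nu(P^{i*}_{m,t})\le r_N(p_*).
\end{align*}
Every strategy, including $Q^*_l$, therefore costs within $\alpha TE\,r_N(p_*)$ of
$\bar V_l$. This proves (a).

\emph{Part (b).} Let $\mathcal B$ be the closed set of team policies $Q$ with
$\|Q-Q^*\|\le\frac12\min Q^{ij*}_{m,t}$. On $\mathcal B$ we have $Q\ge Q^*/2$, so
all reachable flows and node probabilities are at least $p_0=2^{-T}p_*$. They are
polynomials in $Q$, and hence Lipschitz on $\mathcal B$.

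By Lemma~\ref{lem:bin}, both $\rho_\nu$ and $\rho'_\nu$ are $O(\delta_N)$ on
$[p_0,1]$, uniformly in $\nu\ge N-1$. So $b$ and its Lipschitz constant on
$\mathcal B$ are $O(\delta_N)$. By Lemma~\ref{lem:alg}, for $Q,Q'\in\mathcal B$,
\begin{align*}
\|\Gamma(Q)-Q^*\|&=O(\delta_N),\\
\|\Gamma(Q)-\Gamma(Q')\|&\le O(\delta_N)\|Q-Q'\|.
\end{align*}
For large $N$, the map $\Gamma$ is therefore a contraction of $\mathcal B$ into
itself. Its unique fixed point $\hat Q$ satisfies \eqref{eq:equal}, for some values
$\hat V$, with $c+b(\hat Q)$ in place of $c$. By \eqref{eq:exact}, the expected link
costs against $\hat Q$ equal $\hat V^i_{l,t}-\hat V^j_{l,t+1}$. They telescope, so
all open-loop policies of a driver have the same cost. Hence $\hat Q$ is a Nash
equilibrium.

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}
\label{app:suff}

A real matrix is a P-matrix if and only if $\max_lz_l(Az)_l>0$ for every
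$z\ne0$ \cite{FP}. By compactness and homogeneity, (i) gives $\kappa>0$ with
\begin{equation}
\label{eq:kappa}
\max_lz_l(Az)_l\ge\kappa\|z\|^2\qquad(z\in\mathbb R^L).
\end{equation}

Fix an equilibrium of either kind and a situation at time $t$. Expectations below
are conditional on this situation. Under this conditioning, the links used at time
$t$ by different drivers are independent. So Lemma~\ref{lem:pb} applies to
$k_m^{ij}$ with $\mu=\mu_m^{ij}$, and to $k_m^i$ with $\mu=\mu_m^i$.

Consider a driver $n$ of team $l$. We call a node $i$ \emph{available} to her if it
is her current node in the closed-loop game, or if $l\in S^i_t$ in the open-loop
game. Keep the strategies of the others fixed. For an available node $i$, let
$v^i_n$ be her optimal expected cost from $i$ at time $t$. Let $W^{ij}_n$ be her
optimal expected cost from time $t+1$ if she now takes $(i,j)$. Thus $W^{ij}_n$ is
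an average of her values $v^j_n$ over the next situations, and it is zero for
$t=T-1$. Put
\[
G^{ij}_n=c^{ij}_{l,t}+\sum_ma_{lm}\E\big[h(k^{ij}_m)-h(k^i_m)\big]+W^{ij}_n .
\]
Dynamic programming gives $v^i_n=\min_jG^{ij}_n$. Since her strategy is a best
response,
\begin{equation}
\label{eq:br}
\Pr\big(n\text{ uses }(i,j)\big)>0\ \Longrightarrow\ G^{ij}_n=v^i_n .
\end{equation}
In the closed-loop game, subgame perfection gives \eqref{eq:br} in every situation,
including those off the equilibrium path.

\emph{Step 1: no link is abandoned.} Let $\bar c=\max|c^{ij}_{l,t}|$ and
$d=\max_i|\mathcal V(i)|$. Define $\beta_T=0$ and
\begin{align*}
D_t&=2\bar c+2\beta_{t+1}+10\alpha,\\
\beta_t&=\bar c+\beta_{t+1}+\alpha\,(10+\log d+D_t/\kappa).
\end{align*}
We show by backward induction that, in every situation at time $t$, we have
$|v^i_n|\le\beta_t$ at all available nodes and
\begin{equation}
\label{eq:harnack}
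1+\mu^{ij}_m\ge d^{-1}e^{-D_t/\kappa}(1+\mu^i_m)
\end{equation}
for all teams and links.

The induction hypothesis gives $|W^{ij}_n|\le\beta_{t+1}$. Fix two links $(i,j)$ and
$(i,j')$, and define $z\in\mathbb R^L$ by
\[
z_m=\log(1+\mu^{ij}_m)-\log(1+\mu^{ij'}_m).
\]
By Lemma~\ref{lem:pb}, each driver $n$ of team $l$ to whom $i$ is available
satisfies
\[
\big|G^{ij}_n-G^{ij'}_n-(Az)_l\big|\le D_t .
\]
If $z_l>0$, then $\mu^{ij}_l>0$, so some driver of team $l$ uses $(i,j)$ with
positive probability. For that driver, \eqref{eq:br} gives
$G^{ij}_n\le G^{ij'}_n$, and hence $(Az)_l\le D_t$. Likewise, $z_l<0$ implies
$(Az)_l\ge-D_t$. Therefore $z_l(Az)_l\le D_t\|z\|$ for all $l$, and
\eqref{eq:kappa} yields $\|z\|\le D_t/\kappa$. Summing over $j'$, we get
\[
1+\mu^i_m\le\sum_{j'}(1+\mu^{ij'}_m)\le d\,e^{D_t/\kappa}(1+\mu^{ij}_m),
\]
which is \eqref{eq:harnack}. Since also $\mu^{ij}_m\le\mu^i_m$,
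Lemma~\ref{lem:pb} gives
\[
\big|\E[h(k^{ij}_m)-h(k^i_m)]\big|\le10+\log d+D_t/\kappa .
\]
Thus $|G^{ij}_n|\le\beta_t$ for every $j$, which completes the induction.

\emph{Step 2: reachable nodes stay populated.} The largest $D_t$ is $D_0$. Put
$\theta=d^{-1}e^{-D_0/\kappa}$. Let $\sigma_0$ be half the smallest positive
$P^i_{m,0}$, and let $\sigma_{t+1}=\theta\sigma_t/4$. Assume $N\ge1/\sigma_T$. We
call a situation at time $t$ \emph{full} if $\mu^i_m\ge\sigma_tN_m$ whenever
$m\in S^i_t$. In a full situation, \eqref{eq:harnack} gives
\begin{equation}
\label{eq:full}
\mu^{ij}_m\ge\theta\sigma_tN_m-1\ge3\sigma_{t+1}N_m\qquad(m\in S^i_t).
\end{equation}
If $m\in S^j_{t+1}$, then $m\in S^i_t$ for some link $(i,j)$. By induction, every
situation of the open-loop game is full.

In the closed-loop game, start from a full situation and fix any action of any one
driver. By \eqref{eq:full}, for $m\in S^j_{t+1}$ the number of other team-$m$
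drivers arriving at $j$ has mean at least $2\sigma_{t+1}N_m$. It is a sum of at
most $N_m$ independent Bernoulli variables. By Hoeffding's inequality, it falls
below $\sigma_{t+1}N_m$ with probability at most $\exp(-2\sigma_{t+1}^2N_m)$. So the
next situation is full except with probability at most
\[
\eta=L|\mathcal V|\exp(-2\sigma_T^2N).
\]
The same bound applies to the initial situation. Hence all $T$ situations along the
play are full with probability at least $1-T\eta$.

\emph{Step 3: identification of the limit.} Consider a full situation, a node $i$
and $m\in S=S^i_t$. Lemma~\ref{lem:pb} and \eqref{eq:full} give
\begin{equation}
\label{eq:zeta}
\big|\E[h(k^{ij}_m)-h(k^i_m)]-\log q^{ij}_{m,t}\big|\le\zeta
\end{equation}
with $\zeta=O(1/N)$.

For a team-symmetric equilibrium, Lemma~\ref{lem:bin} allows $\zeta=O(\delta_N)$.
Indeed, in the open-loop game the error in \eqref{eq:zeta} is
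$\rho_\nu(\mu^{ij}_m/N_m)-\rho_\nu(\mu^i_m/N_m)$, where $\nu\ge N-1$ and both
arguments are at least $\sigma_T$. In the closed-loop game it is
$\rho_\nu(q^{ij}_{m,t})$, where $\nu+1=k^i_m+1\ge\sigma_TN$ and
$q^{ij}_{m,t}\ge\sigma_T$.

Let $e_t$ be the maximum of $|v^i_n-V^i_{l,t}|$ over full situations at time $t$,
teams $l$, drivers $n$ of team $l$, and available nodes $i$. Set $e_T=0$ and
$\lambda=e_{t+1}+\eta+\zeta$. By Step 1, values are bounded by $\beta_0$ in all
situations, full or not. In a full situation, Step 2 therefore gives
$W^{ij}_n=V^j_{l,t+1}+O(\lambda)$.

Put $u^j=(\log(q^{ij}_{m,t}/Q^{ij*}_{m,t}))_{m\in S}$. By \eqref{eq:equal} and
\eqref{eq:zeta}, every driver $n$ of a team $l\in S$ to whom $i$ is available
satisfies
\begin{equation}
\label{eq:G}
G^{ij}_n=V^i_{l,t}+(A_Su^j)_l+O(\lambda).
\end{equation}
By \eqref{eq:full}, each link out of $i$ is used with positive probability by some
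driver of each team in $S$. Applying \eqref{eq:br} to these drivers gives
$(A_Su^j)_l\le(A_Su^{j'})_l+O(\lambda)$ for all $l\in S$ and all $j,j'$. Exchanging
$j$ and $j'$ and inverting $A_S$, we obtain $u^j-u^{j'}=O(\lambda)$.

Both $q^{ij}_{m,t}$ and $Q^{ij*}_{m,t}$ sum to one over $j$, so
$\min_ju^j_m\le0\le\max_ju^j_m$. Hence $u^j=O(\lambda)$, and \eqref{eq:G} gives
\[
e_t=O(e_{t+1}+\eta+\zeta).
\]
By backward induction, $e_t$ and all $u^j$ are $O(\eta+\zeta)$ in full situations.
Since $|x-y|\le|\log x-\log y|$ on $(0,1]$, the shares are within $O(\eta+\zeta)$ of
$Q^*$.

The cost $J_n$ is the expectation of $v^i_n$ at time $0$ over the initial situation
and her initial node. Situations that are not full contribute $O(\eta)$ to
$J_n-\bar V_l$, by Step 1. So $J_n-\bar V_l=O(\eta+\zeta)$. This proves (iv) and the
$O(\delta_N)$ bounds.

\emph{Step 4: uniqueness.} Let $Q$ be a team-symmetric open-loop equilibrium. For
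large $N$, Step 3 places it in the set $\mathcal B$ of Appendix~\ref{app:approx}.
Every driver then uses every reachable link with positive probability, so
$G^{ij}_n=v^i_n$ on all these links. By \eqref{eq:exact}, this is \eqref{eq:equal}
with $c+b(Q)$ in place of $c$. Lemma~\ref{lem:alg} gives $Q=\Gamma(Q)$, and so
$Q=\hat Q$. This proves (iii).

\subsection{Proof of Theorem \ref{thm:main}: necessity}
\label{app:nec}

Suppose that $A$ is not a P-matrix. Let $S$ be a nonempty set, minimal under
inclusion, with $\det A_S\le0$. Take $T=1$, $C=0$ and uniform $R$. The teams in $S$
start at a common node with two outgoing links. All other teams start at a
different node, and every node except the common one has only a self-loop. Each team
has $N\ge2$ drivers. The open-loop and closed-loop games coincide.

Let $q_m$ be the probability that a driver of team $m\in S$ takes the first link.
Define
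\[
f_\nu(s)=\E h(B_{\nu,s}),\qquad g_\nu(s)=f_\nu(s)-f_\nu(1-s).
\]
For team $l\in S$, the cost of the first link minus that of the second is
\[
F_l(q)=a_{ll}\,g_{N-1}(q_l)+\sum_{m\in S\setminus\{l\}}a_{lm}\,g_N(q_m).
\]
Let $\Pi$ be the projection onto $[0,1]^S$. The team-symmetric equilibria are
exactly the zeros of
\[
\Phi(q)=q-\Pi(q-F(q)).
\]
The center $q^\circ=(\frac12,\dots,\frac12)$ is one of them. We find another on the
boundary of the cube.

If $S=\{l\}$, then $a_{ll}\le0$. So $F_l(1)=a_{ll}h(N-1)\le0$, and $q_l=1$ is an
equilibrium. From now on let $|S|\ge2$. By minimality, all proper principal minors
of $A_S$ are positive, including its diagonal entries.

\emph{Step 1: the effect of not counting oneself.} Adding one Bernoulli trial and
using \eqref{eq:size} gives $f_N-f_{N-1}=\psi_N/N$. Hence
\[
g_N(s)-g_{N-1}(s)=\frac1N\int_{1-s}^s\psi_N',\qquad
g_N(s)=\int_{1-s}^sf_N'.
\]
For both taxes, $\varphi$ is nondecreasing and $\Delta\varphi(0)=\Delta h(0)>0$. For
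$k\ge1$, concavity of $h$ gives
\[
\Delta\varphi(k)=\Delta h(k)-k\big(\Delta h(k-1)-\Delta h(k)\big)\le\Delta h(k).
\]
By \eqref{eq:der}, we have $0<\psi_N'\le f_N'$ on $(0,1)$. Therefore
\begin{equation}
\label{eq:tau}
g_{N-1}(s)=(1-\tau(s))\,g_N(s),\qquad0<\tau(s)\le1/N,
\end{equation}
for all $s\in[0,1]$, where we set
$\tau(\frac12)=\psi_N'(\frac12)/(Nf_N'(\frac12))$. We also have
$g'_{N-1}(\frac12)=(1-\tau(\frac12))g_N'(\frac12)$.

\emph{Step 2: the only interior equilibrium has negative index.} Put
$d_l=a_{ll}\tau(q_l)>0$ and $D(q)=\diag(d_l)_{l\in S}$. By \eqref{eq:tau},
\[
F(q)=(A_S-D(q))\,(g_N(q_m))_{m\in S}.
\]
Expanding the determinant in the $d_l$ gives
\begin{align*}
\det(A_S-D(q))={}&\det A_S-\sum_{l\in S}d_l\det A_{S\setminus\{l\}}\\
&+O\Big(\big(\textstyle\sum_ld_l\big)^2\Big).
\end{align*}
Here $\det A_S\le0$, every $\det A_{S\setminus\{l\}}$ is positive, and
$0<\sum_ld_l=O(1/N)$. For large $N$, the determinant is thus negative at every
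$q\in[0,1]^S$.

The function $g_N$ vanishes on $[0,1]$ only at $\frac12$. So $q^\circ$ is the only
zero of $F$ in the cube, and hence the only interior zero of $\Phi$. Near $q^\circ$
we have $\Phi=F$. Its Jacobian there is $g_N'(\frac12)(A_S-D(q^\circ))$, which has
negative determinant. Thus $q^\circ$ has index $-1$.

\emph{Step 3: a degree argument.} Since $F$ is polynomial, $\Phi$ is continuous on
$\mathbb R^S$. For $s\in[0,1]$, every zero of
\[
q\mapsto q-s\,\Pi(q-F(q))-(1-s)q^\circ
\]
lies in $[0,1]^S$. By homotopy invariance, the Brouwer degree of $\Phi$ on
$(-1,2)^S$ at $0$ is $+1$. If $q^\circ$ were the only zero, the degree would be
$-1$. So $\Phi$ has another zero, and by Step 2 it lies on the boundary of the
cube. At this equilibrium, $q_l\in\{0,1\}$ for some $l\in S$, as claimed.

\end{document}
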